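# Offset-free robust stabilization of locally Lipschitz loops with model-based spiking communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri, Postoyan, Steur and Heemels considered nonlinear output-feedback loops that are input-to-state stable (ISS) with respect to disturbances, noise and a decoding error. They proved that such a loop is practically ISS when its output is sent by integrate-and-fire neurons, with an offset set by the spike amplitudes. We remove the offset without reducing the amplitudes. We keep their neurons, filter and controller, and add a channel of fixed-amplitude spikes whose timing resets a model in the decoder. For locally Lipschitz dynamics, the plant and controller states then obey an ISS estimate with no offset. The attractor may be the origin or, if the initial tolerance of the encoder is counted in the initial condition, any compact set. The added channel fires $O(1+t)$ spikes up to time $t$, uniformly in the plant state and the disturbances. For the origin and continuously differentiable dynamics, its long-run firing rate tends to zero with the size of the disturbances. No observer, exponential stability, small-gain condition or disturbance bound is needed. The scheme does need an exact model at both ends, exact spike timing, and an encoder whose memory grows with the accuracy.

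*Key words:* Spiking communication; Input-to-state stability; Event-triggered control; Mistake bounds

## 1 Introduction

In a spiking control loop, information travels as the timing of pulses of fixed amplitude. The stability guarantees available for such loops are typically practical: the state approaches a neighborhood of the target whose size depends on the amplitudes [1–3]. Our starting point is [1, Theorem 2], which covers nonlinear plants under output feedback with disturbances and measurement noise. Its estimate contains an offset $\gamma(|\alpha|)$, where $\alpha$ collects the amplitudes. Reducing $\alpha$ reduces the offset, but the number of spikes needed to encode a given output then grows like $1/|\alpha|$.

We show that this trade-off disappears when the encoder and the decoder may use a model of the loop. Under the ISS assumption of [1], with exact spike timing and for any fixed $\alpha$, we prove the following.

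- If the dynamics are locally Lipschitz, the offset can be removed with $O(1+t)$ additional spikes up to time $t$ (Theorems 1 and 2).
- If the attractor is the origin and the dynamics are also continuously differentiable near it, the additional long-run firing rate vanishes with the disturbances (Theorem 2).
- If the dynamics are only continuous, the offset can still be removed, even without a model, but our scheme then has an unbounded firing rate (Proposition 4).

The difficulty is the bound on the rate. Between transmissions the decoder has to predict the filtered output ever more accurately, yet the encoder sees only a noisy output and no observer is assumed to exist. States that have produced the same output for a long time may separate abruptly. Our encoder keeps a finite bank of candidate states and transmits the one that will agree with a majority of the bank for the longest time. Once the loop has settled near the attractor, each failed prediction eliminates at least half of the bank. The number of failures is therefore logarithmic in the size of the bank.

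Compared to [1–3], we obtain convergence to the attractor itself. Asymptotic stability is obtained in [4], semiglobally and for single-input single-output linear plants, by letting the amplitudes vary. One-bit event-triggered state feedback is studied in [5]. Event-triggered output feedback with a dwell time is designed in [6], with real-valued messages and additional Lyapunov conditions. Quantized feedback gives ISS without a known disturbance bound for linear systems [7–9] and classes of nonlinear systems [10]. To our knowledge, the nonlinear results on exact stabilization at a finite data rate give the state to the encoder or assume a form of observability, as in [11]. We need neither. Unlike those works, we count spikes and not bits.

Several ingredients are borrowed. Event times are used to carry real numbers in [12,13], and a model in the receiver is used in [14]. Raising and lowering a resolution is the zooming idea of [7]. Halving is a classical mistake-bound argument [15], our selection rule resembles the heavy paths of [16], and mistake bounds have been used for control in [17]. The size of the bank is estimated as in the theory of estimation entropy [18]. What is new is a halving argument that remains valid in closed loop, where the selected prediction alters the signal being predicted, and the stability and rate guarantees that follow from it.

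Sections 2 and 3 give the notation and the problem. The scheme is presented in Section 4 and analyzed in Section 5. Section 6 contains the main results, and Section 7 shows that the required parameters exist. An example in Section 8 shows what cannot be improved. Two technical arguments are placed in the appendix.

## 2 Preliminaries

*Sets and norms.* We write $|x|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the distance to a set $\mathcal A$, $\mathbb B_r$ for the closed ball of radius $r$ centered at the origin, and $\#V$ for the cardinality of $V$. The essential supremum of $|\nu|$ on an interval $I$ is $\|\nu\|_I$, and $\|\nu\|:=\|\nu\|_{[0,\infty)}$.

*Functions and solutions.* The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Inputs are measurable and locally essentially bounded, and bounds on them hold almost everywhere. Solutions are maximal, right-continuous, and absolutely continuous between events. They need not be unique.

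## 3 Problem description

The plant, the controller and the nominal filter are those of [1]:
$$\dot x_p=f_p(x_p,u,d),\qquad y=h_p(x_p,w),$$
$$\dot x_c=f_c(x_c,\hat y),\qquad u=h_c(x_c,\hat y),$$
$$\dot x_{\rm n}=A_fx_{\rm n}+B_fy,\qquad z=C_fx_{\rm n}.$$
Here $d$ is a disturbance, $w$ is measurement noise, $y\in\mathbb R^{n_y}$, and $\hat y$ is the output of the decoder. The four nonlinear maps are continuous and $A_f$ is Hurwitz. After rescaling the filter state we may assume $\|C_f\|\le1$.

Put $x:=(x_p,x_{\rm n},x_c)\in\mathbb R^n$ and $\nu:=(d,w)$, so that $z=Cx$ with $\|C\|\le 1$. In terms of the decoding error $v:=z-\hat y$, the three systems read
$$\dot x=F(x,v,\nu)\tag{1}$$
with $F$ continuous. This is the system $\Sigma_{\rm cont}$ of [1]. We set $f(x,v):=F(x,v,0)$.

**Assumption 1.** There are a nonempty compact set $\mathcal A$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions to (1) satisfy
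$$|x(t)|_{\mathcal A}\le\max\{\beta(|x(0)|_{\mathcal A},t),\ \gamma(\|v\|_{[0,t]}),\ \gamma(\|\nu\|_{[0,t]})\}.\tag{2}$$

For $\mathcal A=\{0\}$ this is [1, Assumption 1], and the general case is [1, Remark 4]. We take $\beta(s,0)\ge s$ without loss of generality.

**Assumption 2.** The map $f$ is locally Lipschitz.

Both assumptions are in force unless stated otherwise. They imply that $\dot x=f(x,0)$ has a forward complete flow, denoted $\varphi_t$. The problem is to produce $\hat y$ from spikes of fixed amplitude so that $x$ satisfies an ISS estimate with respect to $\nu$ alone, while keeping the number of spikes under control.

## 4 Spike encoder and spike decoder

The scheme has a coarse channel, taken from [1], and a fine channel. The sensor runs the nominal filter, so it knows $z$. Spike times are received exactly.

### 4.1 Coarse channel

Fix any amplitudes $\alpha_{i,\ell}>0$, for $i\in\{1,\dots,n_y\}$ and $\ell\in\{1,2\}$. Neuron $(i,\ell)$ has a potential $\xi_{i,\ell}\in[0,\alpha_{i,\ell}]$ with
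$$\dot\xi_{i,\ell}=\max\{0,(-1)^{1+\ell}y_i\}.$$
On reaching $\alpha_{i,\ell}$, the potential is reset to zero and a Dirac pulse of weight $(-1)^{1+\ell}\alpha_{i,\ell}$ is added to the $i$th component of $y_s$. The decoder runs the filter
$$\dot x_f=A_fx_f+B_fy_s .$$
We write $x_e:=x_{\rm n}-x_f$.

**Lemma 1.** There are $c_1,c_2,\mu>0$, depending only on the filter, such that, with $\rho:=c_2|\alpha|$,
$$|x_e(t)|\le c_1e^{-\mu(t-a)}|x_e(a)|+\rho\qquad\text{for } t\ge a.$$
Neuron $(i,\ell)$ fires at most $1+\alpha_{i,\ell}^{-1}\int_0^t|y_i|$ times in $[0,t]$.

*Proof.* As in [3], we cancel the jumps with the potentials. Let $\zeta_i:=\xi_{i,1}-\xi_{i,2}$. Then $|\zeta|\le|\alpha|$ and $\dot\zeta=y-y_s$. Hence $x_e-B_f\zeta$ is absolutely continuous, with derivative $A_f(x_e-B_f\zeta)+A_fB_f\zeta$. Variation of constants gives the estimate. The count holds because $\xi_{i,\ell}$ must rise by $\alpha_{i,\ell}$ between two spikes. ∎

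### 4.2 Spike decoder

The fine channel has one marker line and $n$ data lines. Let $\psi(r):=\frac12+\frac1\pi\arctan r$. A *burst* on $[s,s+\sigma]$ carrying $m\in\mathbb R^n$ consists of marker spikes at $s$ and $s+\sigma$, and a spike on data line $i$ at $s+\sigma\psi(m_i)$. It has $n+2$ spikes. Adjacent bursts share a marker.

The decoder runs the predictor
$$\dot{\hat x}=f(\hat x,0),\qquad p=C\hat x.$$
At each marker it checks whether every data line has fired exactly once since the previous marker. If so, it recovers $m$ from the ratios of the time intervals and resets $\hat x$ to $m$. In either case it then clears its record of data spikes. Thus $\hat x=m$ at the end of a burst, whatever the earlier state of the decoder.

The signal $\hat y$ is the projection of $p$ onto the closed ball of radius $3\rho$ centered at $C_fx_f$. Consequently,
$$|v|\le|x_e|+3\rho.\tag{3}$$
If $|x_e|\le2\rho$, this ball contains $z+\mathbb B_\rho$. Since the projection is nonexpansive, we then have
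$$|v|\le|z-p|,\qquad\text{and}\qquad v=z-p\ \text{ whenever }|z-p|\le\rho.\tag{4}$$

### 4.3 Parameters

The fine encoder works at *levels* $k=0,1,2,\dots$, with tolerances $E_k:=5^{1-k}\rho$ and durations $T_k:=2^k$. For $k\ge1$ let
$$b_k:=\gamma(E_{k-1}),\qquad K_k:=\{x:|x|_{\mathcal A}\le\beta(\beta(b_k,0),0)\}.$$
Choose $L\ge1$ such that $|f(x,v)-f(x',v')|\le L(|x-x'|+|v-v'|)$ on $K_1\times\mathbb B_{E_0}$. Let $M>0$ bound $|F|$ on $K_1\times\mathbb B_{E_0}\times\mathbb B_{E_0}$. Let $\omega(\delta)$ be the maximum of $|F(x,v,\nu)-f(x,v)|$ on $K_1\times\mathbb B_{E_0}\times\mathbb B_\delta$. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

Candidate states will evolve according to
$$\dot q=f(q,\tilde v),\qquad|\tilde v|\le E_k.\tag{5}$$
As long as $q$ and $\varphi_t(q(0))$ stay in $K_k$, Gronwall's inequality gives
$$|q(t)-\varphi_t(q(0))|\le Le^{Lt}\int_0^t|\tilde v|.\tag{6}$$

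**Definition 1.** Let $k\ge1$, $0<\tau\le T_k$, $\kappa\ge1$, $\lambda>0$ and $\Lambda:=5\exp(L\tau e^{L\tau})$. The triple $(\tau,\kappa,\lambda)$ is *admissible at level $k$* if any two solutions $q,q'$ to (5) with the same input satisfy
$$|q(t)-q'(t)|\le\kappa e^{\lambda t}|q(0)-q'(0)|,\qquad t\ge0,\tag{7}$$
$$\big|q(t)-q'(t)-\varphi_t(q(0))+\varphi_t(q'(0))\big|\le\frac{E_k}{2\Lambda},\qquad 0\le t\le\tau,\tag{8}$$
each as long as the curves appearing in it stay in $K_k$.

Fix an admissible triple $(\tau_k,\kappa_k,\lambda_k)$ for each $k\ge1$, with associated constant $\Lambda_k$, and set
$$\varepsilon_k:=\frac{E_k}{2\Lambda_k},\qquad r_k:=\frac{\varepsilon_k}{2\kappa_ke^{2\lambda_kT_k}}.$$
Let $H_k$ be a maximal $r_k$-separated subset of $\{|x|_{\mathcal A}\le b_k\}$. It is finite, and every point of that set is within $r_k$ of it. Define the budgets
$$Q_0:=0,\qquad Q_k:=\lfloor T_k/\tau_k+\log_2\#H_k\rfloor+1.$$
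Proposition 5 in Section 7 shows that the triples can always be chosen so that
$$\bar Q:=\sup_kQ_k/T_k<\infty,\tag{9}$$
and we make such a choice.

Finally, let $\delta_0:=E_0$. Choose positive nonincreasing sequences $(\sigma_k)_{k\ge1}$ and $(\delta_k)_{k\ge1}$, small enough that
$$\sigma_k\le\min\{1,\tau_k\},\quad 2M\sigma_k\le\varepsilon_k,\quad\beta(2M\sigma_k,0)\le b_{k+1},\quad\delta_k\le E_k,\tag{10}$$
$$e^{2LT_k}\big(2MQ_k\sigma_k+2T_k\omega(\delta_k)\big)\le\varepsilon_k/2.\tag{11}$$
The numbers $\delta_k$ are used only in the analysis.

### 4.4 Fine encoder

The fine encoder is switched on at a time $t_0$, at a level $k_0\ge1$, and then runs consecutive *phases*. A phase of level $k$ either *succeeds* and is followed by a phase of level $k+1$, or *aborts* and is followed by a phase of level $k-1$.

A phase of level 0 is silent and succeeds after one time unit. A phase of level $k\ge1$ initializes a *bank* of candidates at the points of $H_k$ and runs consecutive *rounds*. A round due to start at time $s$ proceeds as follows.

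1. **Test.** Discard the candidates with $|Cq(s)-z(s)|>\varepsilon_k$. Abort if the bank is empty or if this phase has already completed $Q_k$ rounds. Otherwise the round starts, and $V$ denotes the bank.

2. **Select.** For $q\in V$ and $t\ge s$, let $g_q(t):=C\varphi_{t-s}(q(s))$ and
$$V_q(t):=\{q'\in V:\ |g_{q'}-g_q|\le3\varepsilon_k\text{ on }[s,t]\}.$$
Let $t_q$ be the largest $t\in[s,s+\tau_k]$ with $\#V_q(t)>\#V/2$. Select $\hat q$ maximizing $t_q$, with ties broken by a fixed rule, and put $g:=g_{\hat q}$. Send $\varphi_{\sigma_k}(\hat q(s))$ in a burst on $[s,s+\sigma_k]$.

3. **Monitor.** Propagate all candidates by (5), where $\tilde v$ is the projection of $z-g$ onto $\mathbb B_{E_k}$. End the round at the first $s'\in[s+\sigma_k,s+\tau_k]$ with $|z(s')-g(s')|\ge E_k/2$ (an *alarm*). If there is none, end it at $s'=s+\tau_k$ (a *time-out*).

4. **Update.** Keep the candidates with $|Cq-z|\le\varepsilon_k$ on all of $[s,s']$. The phase succeeds if it has lasted at least $T_k$. Otherwise another round is due at $s'$.

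The time $t_q$ exists because $V_q(s)=V$ and each $q'$ belongs to $V_q(t)$ on a closed interval of times. A phase of level $k$ lasts at most $2T_k$. From the end of a round's burst until the end of the next burst, $p=g$.

By (2), the candidates satisfy $|q|_{\mathcal A}\le\beta(b_k,0)$, and their continuations by $\varphi$ stay in $K_k$. Hence (6)–(8) apply to them, and every $g_q$ is $M$-Lipschitz on $[s,\infty)$.

### 4.5 Closed-loop system

The closed loop consists of (1), the two channels and the decoder. Let $N(t)$ be the number of spikes of the fine channel in $[0,t]$. Let $S_0$ be a measure of the initial condition, to be specified in each result.

**Objective 1.**

(i) All solutions are complete and have finitely many spikes on bounded intervals.

(ii) There are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$|x(t)|_{\mathcal A}\le\max\{\bar\beta(S_0,t),\ \bar\gamma(\|\nu\|_{[0,t]})\}\qquad\text{for all }t\ge0.\tag{12}$$

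Unlike [1, Objective 1], estimate (12) has no term $\gamma(|\alpha|)$. It concerns the plant, the controller and the nominal filter. The state $x_f$ is now internal to the decoder, and it may keep the ripple bounded in Lemma 1.

## 5 Properties of the communication scheme

### 5.1 Spike count and completeness

**Lemma 2.** For $t\ge t_0$, let $n_k(t)$ be the number of phases of level $k$ that have succeeded by time $t$. For any continuous signal $z$,
$$N(t)\le(n+2)\Big(\sum_{j=1}^{k_0}Q_j+\sum_{k\ge0}n_k(t)(Q_k+Q_{k+1})\Big),\qquad\sum_{k\ge0}n_k(t)T_k\le t-t_0.\tag{13}$$
In particular, $N(t)\le R(t-t_0+2^{k_0})$ with $R:=3(n+2)\bar Q$.

*Proof.* The second inequality holds because a successful phase of level $k$ lasts at least $T_k$. The number of aborts is at most $k_0$ plus the number of successes, so only finitely many phases start by time $t$.

Call a phase unsuccessful if it has aborted or is still running at $t$. Between two unsuccessful phases of level $j\ge1$ there is a success at level $j-1$. If $j>k_0$, there is also one before the first of them. Thus level $j$ has at most $n_{j-1}(t)$ unsuccessful phases, plus one if $j\le k_0$. Each phase of level $j$ sends at most $Q_j$ bursts, which proves (13). The last claim follows from (9). ∎

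**Proposition 1.** Objective 1(i) holds. Moreover, for all $S,D>0$ there are $S',\Theta>0$ with the following property. If $|x(a)|_{\mathcal A}+|x_e(a)|\le S$ and $|\nu|\le D$ on $[a,\infty)$, then $|x|_{\mathcal A}+|x_e|\le S'$ on $[a,\infty)$, and
$$|x_e|\le2\rho,\qquad|v|\le E_0,\qquad|x|_{\mathcal A}\le\max\{b_1,\gamma(D)\}\qquad\text{on }[a+\Theta,\infty).$$

*Proof.* Lemma 1 and (3) bound $x_e$ and $v$. On a bounded interval of existence, (2) then bounds $x$, and hence $y$. By Lemmas 1 and 2 there are finitely many events in that interval. The predictor and the candidates are bounded between events by (2). The solution can therefore be continued, so it is complete.

The same estimates give $S'$. After a time depending only on $S$, Lemma 1 gives $|x_e|\le2\rho$, and so $|v|\le5\rho=E_0$. Apply (2) from that time and wait until $\beta(S',\cdot)\le b_1$. ∎

**Remark 1.** The estimates in Proposition 1 use only the projection, so they hold for any measurable signal $p$. If the fine channel is corrupted or its model is wrong, the ultimate bound $\max\{\gamma(5c_2|\alpha|),\gamma(D)\}$ remains. This bound has the same form as the one in [1].

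### 5.2 Accuracy and halving

We call the loop *settled* on an interval if $|x|_{\mathcal A}\le b_1$, $|x_e|\le2\rho$ and $|\nu|\le E_0$ there. On such an interval (4) holds, $|v|\le E_0$, and both $x$ and $z$ are $M$-Lipschitz. We say that the level is at least $k$ on an interval if this is true of every phase meeting the interval, including phases that abort at once.

Suppose the loop is settled during the burst of a round $[s,s']$ of level $k$. During that burst, $|z-g|\le\varepsilon_k+2M\sigma_k\le2\varepsilon_k<E_k/2$. Continuity and the alarm rule then give
$$|z-g|\le E_k/2\quad\text{and}\quad\tilde v=z-g\qquad\text{on }[s,s'].\tag{14}$$

**Lemma 3.** Let $k\ge1$ and $a\ge t_0$. Suppose that on $[a,t]$ the loop is settled and the level is at least $k$. If $t\ge a+2$, or if $a=t_0$ and $t\ge t_0+\sigma_k$, then $|v(t)|\le E_k$.

*Proof.* Let $[s,s')$ be the round containing $t$. If its burst is over at $t$, then $|z(t)-p(t)|<E_k/2$ by the alarm rule, and (4) concludes.

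Otherwise $s>t-\sigma_k\ge a$. So a round of level at least $k$ ended at $s$, and its prediction $g^-$ is still in use at $t$. We claim that $|z(s)-g^-(s)|\le E_k/2$. If that round outlasted its burst, this follows from the alarm rule and continuity. If not, it lasted at most one time unit, so it lies in $[a,t]$ in both cases of the lemma, and (14) applies. Hence
$$|v(t)|\le|z(t)-g^-(t)|\le E_k/2+2M\sigma_k\le E_k.\qquad∎$$

The next lemma is the key step.

**Lemma 4.** If the loop is settled during a round that ends with an alarm, then step 4 discards at least half of $V$.

*Proof.* We omit the index $k$. Let $V'$ be the set of candidates kept, and suppose $\#V'>\#V/2$.

Any $q,q'\in V'$ satisfy $|Cq-Cq'|\le2\varepsilon$ on $[s,s']$. By (8), $|g_q-g_{q'}|\le3\varepsilon$ there. Thus $V'\subset V_q(s')$, and so $t_q\ge s'$, for every $q\in V'$. The selection rule gives $t_{\hat q}\ge s'$. Therefore $V_{\hat q}(s')$ also contains more than half of $V$, and there is some $q\in V'\cap V_{\hat q}(s')$.

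For $t\in[s,s']$, (14) and (6) give
$$|\tilde v(t)|\le|z(t)-Cq(t)|+|Cq(t)-g_q(t)|+|g_q(t)-g(t)|\le4\varepsilon+Le^{L\tau}\int_s^t|\tilde v|.$$
By Gronwall's inequality,
$$|z(s')-g(s')|\le4\varepsilon\exp(L\tau e^{L\tau})=\tfrac45\Lambda\varepsilon<E/2.$$
This contradicts the alarm. ∎

**Lemma 5.** Let a phase of level $k\ge1$ start at a time $a$ with $|x(a)|_{\mathcal A}\le b_k$. If the loop is settled and $|\nu|\le\delta_k$ on $[a,t]$, the phase does not abort in $[a,t]$.

*Proof.* We work on the part of the phase that lies in $[a,t]$, whose length is at most $2T_k$. Let $x^\circ$ solve (5) with the input $\tilde v$ of the bank and $x^\circ(a)=x(a)$. It stays in $K_k$ by (2). Choose a candidate $q^*$ with $|q^*(a)-x(a)|\le r_k$. By (7), $|q^*-x^\circ|\le\varepsilon_k/2$.

Write $\dot x=f(x,\tilde v)+\Delta$. Outside the bursts $p=g$, so (14), (4) and $E_k\le\rho$ give $v=\tilde v$. There, $|\Delta|\le\omega(\delta_k)$. During the bursts $|\Delta|\le2M$, and their total length is at most $Q_k\sigma_k$. Gronwall's inequality and (11) yield $|x-x^\circ|\le\varepsilon_k/2$. Hence $|Cq^*-z|\le\varepsilon_k$, and $q^*$ is never discarded.

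It remains to check the budget. When a round is due, less than $T_k$ has elapsed, so there have been at most $T_k/\tau_k$ time-outs. Since the bank is nonempty, Lemma 4 allows at most $\log_2\#H_k$ alarms. Thus at most $Q_k-1$ rounds have been completed. ∎

## 6 Closed-loop system stability

### 6.1 Attraction and local stability

Each level steers the state into the region where the next level succeeds.

**Proposition 2.** For all $k\ge0$ and $S>0$ there is $\Theta_k(S)$ with the following property. Suppose $a\ge t_0$, $|x(a)|_{\mathcal A}+|x_e(a)|\le S$, and $|\nu|\le\delta_k$ on $[a,\infty)$. Then on $[a+\Theta_k(S),\infty)$ the loop is settled, the level is at least $k$, $|v|\le E_k$ and $|x|_{\mathcal A}\le b_{k+1}$.

*Proof.* The case $k=0$ is Proposition 1. Assume the claim for $k-1$ and put $a':=a+\Theta_{k-1}(S)$. From $a'$ on, the loop is settled, the level is at least $k-1$, and $|x|_{\mathcal A}\le b_k$.

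By Lemma 5, no phase of level $k$ starting at or after $a'$ aborts. Levels change by one at a time. So the level never again falls below $k$ once such a phase has started, or once a phase of higher level is running at or after $a'$.

A phase of level $k$ running at $a'$ ends within $2T_k$. A phase of level $k-1$ running at or after $a'$ ends within $T_k$, and it succeeds because the level stays at least $k-1$. The level is therefore at least $k$ on $[a'+3T_k+1,\infty)$.

Lemma 3 gives $|v|\le E_k$ from time $a'+3T_k+3$ on. Applying (2) from that time, we get $|x|_{\mathcal A}\le\gamma(E_k)=b_{k+1}$ as soon as $\beta(b_k,\cdot)\le b_{k+1}$. ∎

**Proposition 3.** Let $1\le k\le k_0$ and $|x(t_0)|_{\mathcal A}\le M\sigma_k$. If $|x_e|\le2\rho$ and $|\nu|\le\delta_k$ on $[t_0,\infty)$, then $|x|_{\mathcal A}\le b_k$ on $[t_0,\infty)$.

*Proof.* By (10), $2M\sigma_k\le b_{k+1}<b_k$. Suppose $|x|_{\mathcal A}$ reaches $b_k$, and let $t_1>t_0$ be the first time it does. The loop is settled on $[t_0,t_1]$, and Lemma 5 shows that the level is at least $k$ there.

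Up to time $t_0+\sigma_k$ we have $|x|_{\mathcal A}\le2M\sigma_k$, so $t_1>t_0+\sigma_k$. On $[t_0+\sigma_k,t_1]$, Lemma 3 gives $|v|\le E_k$. By (2) and (10), $|x(t_1)|_{\mathcal A}\le b_{k+1}<b_k$, a contradiction. ∎

### 6.2 Main results

Let $W(S,D,T)$ be the supremum of $|x(t)|_{\mathcal A}$ over $t\ge T$ and over all solutions with $S_0\le S$ and $\|\nu\|\le D$, with $\sup\emptyset:=0$. By Lemma 6 in Appendix A, Objective 1(ii) follows from completeness and three properties:

- **(P1)** $W(S,D,0)<\infty$ for all $S$ and $D$.
- **(P2)** $W(s,s,0)\to0$ as $s\to0$.
- **(P3)** $\Gamma(D):=\sup_S\lim_{T\to\infty}W(S,D,T)$ is finite, and tends to $0$ as $D\to0$.

Every choice of $S_0$ below dominates $|x(0)|_{\mathcal A}$ and $|x_e(0)|$. Proposition 1 therefore gives (P1) and the finiteness of $\Gamma$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix any amplitudes $\alpha_{i,\ell}>0$. Switch the fine encoder on at $t_0=0$, at any level $k_0\ge1$, with the decoder in any initial state. Then Objective 1 holds with
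$$S_0:=|x(0)|_{\mathcal A}+|x_e(0)|+E_{k_0},$$
and with $\bar\beta,\bar\gamma$ independent of $k_0$. Moreover, $N(t)\le R(t+2^{k_0})$ for all initial states, all inputs and all $t\ge0$.

*Proof.* Objective 1(i) and the count are given by Proposition 1 and Lemma 2. If $S_0$ and $\|\nu\|$ are at most $\min\{E_k,M\sigma_k,\delta_k,\rho/c_1\}$, then $k_0\ge k$, and $|x_e|\le2\rho$ at all times by Lemma 1. Proposition 3 gives $|x|_{\mathcal A}\le b_k$. Since $b_k\to0$, (P2) holds. Proposition 2 gives $\Gamma(\delta_k)\le b_{k+1}$, which proves (P3). ∎

In Theorem 1 the initial tolerance $E_{k_0}$ counts as part of the initial condition, and it affects only the transient term. When $\mathcal A=\{0\}$, it can be eliminated by keeping the fine channel silent until it is needed. We let the sensor choose
$$t_0:=\inf\{t\ge0:|z(t)|\ge2^{-t}\}\in[0,\infty],\qquad k_0:=1+\lfloor\log_2(1+t_0)\rfloor.\tag{15}$$
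If $t_0=\infty$, the fine channel is never used.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\mathcal A=\{0\}$. Fix any amplitudes $\alpha_{i,\ell}>0$ and use (15).

(i) Objective 1 holds with $S_0:=|x(0)|+|x_f(0)|+|\hat x(0)|$.

(ii) $N(t)\le2R(1+t)$ for all initial states, all inputs and all $t\ge0$.

(iii) Suppose also that $f$ is continuously differentiable near $(0,0)$, and use the triples of Proposition 5(ii). Then for every $\theta>0$ there is $\delta>0$ such that
$$\limsup_{t\to\infty}N(t)/t\le\theta$$
whenever $|\nu|\le\delta$ from some time on. If moreover $h_p(0,0)=0$ and $\nu(t)\to0$, the two channels together fire $o(t)$ spikes up to time $t$.

*Proof.* Item (i) is proved in Appendix B. Item (ii) follows from Lemma 2 and $2^{k_0}\le2(1+t_0)$.

For (iii), first let $t_0<\infty$. If $|\nu|\le\delta_k$ from some time on, Proposition 2 shows that the level is eventually at least $k$. By (13),
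$$\limsup_{t\to\infty}\frac{N(t)}t\le(n+2)\sup_{j\ge k}\frac{Q_j+Q_{j+1}}{T_j}.$$
By Proposition 5(ii), the right-hand side tends to zero as $k\to\infty$. If $t_0=\infty$, then $N\equiv0$.

Now let $\nu(t)\to0$. Then $N(t)=o(t)$, and $(x,v)\to0$. For $t_0<\infty$ the latter follows from Proposition 2. For $t_0=\infty$ both $z$ and $p$ tend to zero, so it follows from (4) and (2). If $h_p(0,0)=0$, then $y\to0$, and by Lemma 1 the coarse channel also fires $o(t)$ spikes. ∎

### 6.3 Continuous dynamics

Assumption 2 and the model are needed only to bound the firing rate.

**Proposition 4.** Suppose only Assumption 1 holds. Let $(s_j)_{j\ge0}$ be a nonincreasing sequence in $(0,1]$ with $s_j\to0$ and $\sum_js_j=\infty$, and let $\sigma\in(0,1]$. Replace the predictor by $\dot{\hat x}=0$. Starting at time zero, send adjacent bursts of lengths $\sigma s_j$, each carrying the value of $(0,x_{\rm n},0)$ at its start. Then Objective 1 holds with $S_0:=|x(0)|_{\mathcal A}+|x_e(0)|+\sigma$.

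*Proof.* The bursts do not accumulate, so the proof of Proposition 1 applies. The definition of $M$ uses only continuity. During burst $j\ge1$ we have $|v|\le2M\sigma s_{j-1}$, provided the loop has been settled since the start of burst $j-1$. The burst running at time $t$ has index at least $t-1$. Proposition 1 and (2) thus give $\Gamma(D)\le\gamma(D)$ for $D\le E_0$, which proves (P3).

For (P2), let $S_0\le\rho/c_1$ and $\|\nu\|\le E_0$. As long as $|x|_{\mathcal A}\le b_1$, the loop is settled. Treating the first burst separately, we obtain
$$|x|_{\mathcal A}\le\max\{\beta((1+M)S_0,0),\ \gamma(2MS_0),\ \gamma(\|\nu\|)\}.$$
For small $S_0$ and $\|\nu\|$ the right-hand side is below $b_1$, so the bound holds at all times. ∎

## 7 Existence of admissible parameters

**Proposition 5.** Suppose Assumptions 1 and 2 hold.

(i) The triple $(\tau,\kappa,\lambda)=(1/(40L),1,L)$ is admissible at every level and gives (9).

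(ii) If $\mathcal A=\{0\}$ and $f$ is continuously differentiable near $(0,0)$, there are admissible triples with $Q_k/T_k\to0$.

*Proof.* Let $K_1\subset\mathbb B_{r}$. Comparing volumes gives $\#H_k\le(1+2r/r_k)^n$. Since $1/r_k=4\Lambda_k\kappa_ke^{2\lambda_kT_k}/E_k$ and $2/\ln2<3$,
$$\frac{Q_k}{T_k}\le\frac1{\tau_k}+3n\lambda_k+c\,\frac{k+\log_2(\Lambda_k\kappa_k)}{2^k},\tag{16}$$
where $c$ depends only on $n$, $r$ and $\rho$.

(i) Inequality (7) is Gronwall's inequality. We have $L\tau e^{L\tau}<0.026$ and $\Lambda<5.2$. By (6), the left-hand side of (8) is at most $0.052E_k<E_k/(2\Lambda)$. Then (16) gives (9).

(ii) By Assumption 1, the origin is a stable equilibrium of $\dot x=f(x,0)$. Write $f(x,v)=Ax+Bv+f_1(x,v)$, where $(A,B)$ is the Jacobian at $(0,0)$. The convex sets $K_k\times\mathbb B_{E_k}$ shrink to the origin, so the Lipschitz constant $\eta_k$ of $f_1$ on them tends to zero.

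An equilibrium is unstable if its linearization has an eigenvalue with positive real part [19, Theorem 4.7]. Hence $A$ has no such eigenvalue. For each integer $j\ge1$ there is therefore $\kappa\ge1$ with $\|e^{At}\|\le\kappa e^{t/(2j)}$ for $t\ge0$. We claim that $(j,\kappa,1/j)$ is admissible at all large levels.

Variation of constants and Gronwall's inequality give (7) once $\kappa\eta_k\le1/(2j)$. Variation of constants and (6) give, for $t\le j$,
$$\Big|q(t)-\varphi_t(q(0))-\int_0^te^{A(t-s)}B\tilde v(s)\,ds\Big|\le j\kappa e^{1/2}\eta_k(1+Lje^{Lj})E_k.$$
The integral is the same for $q$ and $q'$. So (8) holds once the right-hand side is at most $E_k/(4\Lambda)$, which is true for large $k$. Also $j\le T_k$ for large $k$. This proves the claim.

Choose $m_1<m_2<\cdots$ such that the $j$th triple is admissible for all $k\ge m_j$ and satisfies $\Lambda\kappa\le2^{m_j}$. Use it for $m_j\le k<m_{j+1}$, and use the triple of (i) for $k<m_1$. Every term on the right of (16) then tends to zero. ∎

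## 8 Illustrative example

Consider
$$\dot x_p=a_px_p+u+d,\qquad y=x_p+w,\qquad u=-2\hat y,$$
with $a_p\in\{0,1\}$ and $(A_f,B_f,C_f)=(-3,3,1)$. System (1) is linear, with characteristic polynomial $(s-a_p)(s+3)+6$. This is Hurwitz in both cases, so all of Theorem 2 applies. In particular, when $\nu(t)\to0$, we have $(x_p,u)\to0$ with $o(t)$ spikes.

### 8.1 Changing only the encoder is not enough

Let $a_p=0$ and $\nu=0$. Use the decoder $\hat y=x_f$ of [1], fed by any Zeno-free train of spikes of weights $\pm\alpha_0$. Then
$$\frac{d}{dt}(3x_p-2x_f)=-6y_s .$$
So $3x_p+u=3x_p-2x_f$ is constant modulo $6\alpha_0$. Unless its initial value lies in $6\alpha_0\mathbb Z$, no choice of spike times makes $(x_p,u)$ converge to zero.

### 8.2 Persistent disturbances force linearly many spikes

Let $a_p=1$ and $w=0$. Consider any deterministic causal scheme, with fixed initial states, in which $u$ is determined by the spikes received so far. Suppose it keeps $|x_p|\le b$ for all disturbances with $|d|\le\delta$, where $\delta>0$. Take $T>\ln(1+b/\delta)$.

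Given $d$ on $[0,iT)$, compare the continuations $d=\delta$ and $d=-\delta$ on $[iT,(i+1)T)$. If neither produced a spike in this interval, they would produce the same control. The two states would then differ by $2\delta(e^T-1)>2b$ at its end, which is impossible. By induction, some disturbance with $|d|\le\delta$ forces a spike in every such interval.

Thus the total number of spikes cannot be $o(t)$ for all disturbances of a fixed size, however small. The linear growth in Theorem 2(ii) is of the right order, and the $o(t)$ conclusion in Theorem 2(iii) does not extend to small persistent disturbances.

## 9 Conclusions

The offset in [1, Theorem 2] is not a consequence of fixed spike amplitudes. For locally Lipschitz loops, a model-based channel removes it at a bounded average firing rate, with no observability assumption. For the origin and continuously differentiable dynamics, the added long-run rate vanishes with the disturbances.

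These are existence results. The bank grows without bound as the level increases, the spikes of a burst become arbitrarily close, and the gain $\bar\gamma$ has not been optimized. Under timing or model errors we have proved only the practical bound of Remark 1. It remains open whether Assumption 2 is necessary for a bounded rate, and what accuracy is attainable with a refractory period.

## References

[1] E. Petri, R. Postoyan, E. Steur, W.P.M.H. Heemels. Robust stabilization with spiking neuronal communication. arXiv:2609.05054, 2026.

[2] E. Petri et al. Emulation-based neuromorphic control for the stabilization of LTI systems. arXiv:2511.11875, 2025.

[3] L. Eilers, J.-P. Pfister. Stability analysis of nonlinear spiking control systems. arXiv:2612.27257, 2026.

[4] C. Fernandez Lorden, E. Petri, W.P.M.H. Heemels, A. Franci. Proportional neuro-impulsive control of SISO LTI systems. arXiv:2611.13043, 2026.

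[5] M. Mazo Jr., M. Cao. Asynchronous decentralized event-triggered control. *Automatica*, 50, 2014.

[6] M. Abdelrahim, R. Postoyan, J. Daafouz, D. Nešić. Stabilization of nonlinear systems using event-triggered output feedback controllers. *IEEE Trans. Autom. Control*, 61, 2016.

[7] D. Liberzon, D. Nešić. Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Trans. Autom. Control*, 52, 2007.

[8] Y. Sharon, D. Liberzon. Input to state stabilizing controller for systems with coarse quantization. *IEEE Trans. Autom. Control*, 57, 2012.

[9] M. Zamani, G. Yang. Input-to-state stabilization of linear systems under data-rate constraints. arXiv:2603.28016, 2026.

[10] T. Kameneva, D. Nešić. Robustness of nonlinear control systems with quantized feedback. *Nonlinear Analysis: Hybrid Systems*, 4, 2010.

[11] C. De Persis. On stabilization of nonlinear systems under data rate constraints using output measurements. *Int. J. Robust Nonlinear Control*, 16, 2006.

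[12] E. Kofman, J.H. Braslavsky. Level crossing sampling in feedback stabilization under data-rate constraints. *IEEE Conf. Decision and Control*, 2006.

[13] M.J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

[14] L.A. Montestruque, P.J. Antsaklis. On the model-based control of networked systems. *Automatica*, 39, 2003.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[16] D.D. Sleator, R.E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26, 1983.

[17] D. Ho, H.M. Le, J.C. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

[18] D. Liberzon, S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Autom. Control*, 63, 2018.

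[19] H.K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[20] E.D. Sontag, Y. Wang. New characterizations of input-to-state stability. *IEEE Trans. Autom. Control*, 41, 1996.

## Appendix A. A criterion for ISS

The next lemma adapts a standard characterization of ISS [20]. We prove it because the closed loop is not an ordinary differential equation.

**Lemma 6.** If all solutions are complete and (P1)–(P3) hold, then Objective 1(ii) holds.

*Proof.* The function $D\mapsto\max\{\Gamma(2D),W(D,D,0)\}$ is finite, nondecreasing, and tends to zero at zero. Choose $\bar\gamma\in\mathcal K_\infty$ strictly above it for $D>0$.

Let $U(S,T)$ be the supremum of $|x(t)|_{\mathcal A}$ over the solutions with $S_0\le S$ and bounded input, and over the times $t\ge T$ at which $|x(t)|_{\mathcal A}>\bar\gamma(\|\nu\|)$. A solution with $\|\nu\|\ge S$ does not contribute, by the choice of $\bar\gamma$. Hence $U(S,T)\le W(S,S,0)$. The function $U$ is nondecreasing in $S$ and nonincreasing in $T$.

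Fix $S,\eta>0$ and take $D_0>0$ with $\Gamma(D_0)<\eta$. For large $T$ we have $W(S,D_0,T)<\eta$. We also have $W(S,2D,T)<\bar\gamma(D)$ for each of the finitely many values $D=2^iD_0\le S$, $i\ge0$. Solutions with $\|\nu\|\ge D_0$ then do not contribute to $U(S,T)$, so $U(S,T)\le\eta$. Thus $U(S,T)\to0$ as $T\to\infty$.

It follows that
$$\bar\beta(S,t):=Se^{-t}+\int_1^2\!\!\int_{t-1}^tU(rS,\max\{0,s\})\,ds\,dr$$
is of class $\mathcal{KL}$ and dominates $U$. This proves (12) with $\|\nu\|$ in place of $\|\nu\|_{[0,t]}$. To obtain (12) itself, set the input to zero after time $t$ and continue the solution. ∎

## Appendix B. Proof of Theorem 2(i)

By Proposition 1, it remains to prove (P2) and that $\Gamma(D)\to0$ as $D\to0$.

The predictor is not reset before $t_0$, so $|p(t)|\le\beta(S_0,t)$ for $t<t_0$. By (4) and (15),
$$|v(t)|\le\min\{|x(t)|,2^{-t}\}+\beta(S_0,t)\qquad\text{if }t<t_0\text{ and }|x_e(t)|\le2\rho.\tag{17}$$

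Fix $k\ge1$ and choose $\delta_k'\in(0,\delta_k]$ with $\gamma(\delta_k')\le M\sigma_k$. Let $S_0\le S$ and $\|\nu\|\le\delta_k'$. By Proposition 1 and (17), there is a time, depending only on $k$ and $S$, after which $|x_e|\le2\rho$, and after which $|v|\le\delta_k'$ as long as $t<t_0$. Applying (2) from that time, we find a later time $\Theta=\Theta(k,S)\ge2^k$ such that $|x(t)|\le M\sigma_k$ whenever $\Theta\le t\le t_0$.

If $\Theta\le t_0<\infty$, then $k_0\ge k$ and Proposition 3 applies. Since $M\sigma_k\le b_k$, we obtain, also for $t_0=\infty$,
$$t_0\ge\Theta\quad\Longrightarrow\quad|x(t)|\le b_k\ \text{ for all }t\ge\Theta.\tag{18}$$
If $t_0<\Theta$, apply Proposition 2 with $a=\Theta$ and the bound $S'$ of Proposition 1. It gives $|x|\le b_{k+1}$ from time $\Theta+\Theta_k(S')$ on. Together the two cases show that $\Gamma(\delta_k')\le b_k$, which proves (P3).

For (P2), take $\Theta=\Theta(k,1)$, $S_0\le\min\{1,\rho/c_1\}$ and $\|\nu\|\le\delta_k'$. Then $|x_e|\le2\rho$ at all times. Assumption 1 gives $f(0,0)=0$. On $[0,\min\{t_0,\Theta\}]$, as long as $|x|\le b_1$, inequality (17) therefore yields
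$$|\dot x|\le2L|x|+L\beta(S_0,0)+\omega(\|\nu\|).$$
By Gronwall's inequality, if $S_0$ and $\|\nu\|$ are small enough, then $|x|<\min\{b_k,2^{-\Theta}\}$ on this whole interval. This rules out $t_0\le\Theta$, which would require $|z(t_0)|\ge2^{-\Theta}$. With (18), we get $|x|\le b_k$ at all times. Since $k$ is arbitrary, (P2) holds. ∎
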